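\documentclass[twoside]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Boundary feedback with time delay for the quasilinear wave equation:
stabilization and breakdown for small data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear string can be stabilized by a boundary feedback whose delay is a
multiple of the round trip time of the waves. We apply this feedback to a
string of length $L$ whose wave speed $c$ depends on the strain, with
$c(0)=c_0$ and $c'(0)\neq0$. The data are the initial strain, the initial
velocity and the past observation. They are smooth and compatible.

For each constant delay $4L/c_0$, $8L/c_0,\dots$ and each feedback parameter
that stabilizes the linear string, we give explicit numbers
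$1<s_-\le s_+<\infty$ with the following properties. For $s>s_+$, data that
are small in $C^s$ generate global, exponentially decaying solutions. For
$1\le s<s_-$, there are data, arbitrarily small in $C^s$, whose classical
solution breaks down in finite time. For the delay $4L/c_0$ and the parameter
with the fastest linear decay, we obtain the exact threshold
$s_-=s_+=1.285\ldots$ We also find the exact threshold for the delay $2L/c_0$
and an interval of parameters.
\end{abstract}

Key Words: quasilinear wave equation, boundary feedback, delay, past
observation, gradient blow-up, loss of derivatives, critical regularity.

AMS Subject Classification 35L72, 35B44, 93D15

\section{Introduction}

An arbitrarily small delay can make a boundary damper unstable, as Datko,
Lagnese and Polis observed in \cite{DLP}. Some large delays are harmless,
however. Stabilization of a string with the delay $2L/c$ has been obtained in
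\cite{G}. In \cite{GT}, Gugat and Tucsnak have treated all multiples of $4L/c$
and also a switching delay. The stabilizing parameters for multiples of $2L/c$
have been characterized in \cite{WGK} and given explicitly in
\cite[Remark 8]{ZFW}. The last two papers also discuss the loss of stability
under small errors in the delay.

These feedback laws rely on an exact relation between the delay and the wave
speed. In a nonlinear string the speed depends on the solution, so the
relation is violated, but the error disappears as the solution decays. In this
paper we ask how far the results for constant delay extend to such a string.
The answer depends on the norm in which the data are small.

Let $\rho<1$ be the decay factor of the linear system per round trip, and let
$\Lambda>1$ be the growth factor that results if all reflected and delayed
waves add up without cancellation. We show that smooth compatible data that
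are small in $C^s$ generate exponentially decaying solutions if
$$s>s_+=1+\frac{\ln\Lambda}{\ln(1/\rho)}.$$
Here $s$ refers to strain and velocity, so $s=1$ is the level of classical
solutions.

Our main result is a lower bound for strings with $c'(0)\ne0$. For every
multiple of $4L/c(0)$ and every linearly stabilizing parameter, there is
$s_->1$ such that smallness in $C^s$ with $s<s_-$ does not prevent breakdown
in finite time. Moreover, the rest state is not Lyapunov stable in any $C^s$
with $s\ge1$. Our examples use a small nonzero past observation. For the delay
$4L/c(0)$ with the parameter that minimizes $\rho$, and for the delay
$2L/c(0)$ with an interval of parameters, breakdown occurs for every
$s\in[1,s_+)$. In these cases $s_+$ is the exact threshold.

Without delay the situation is different. Greenberg and Li \cite{GL} have
shown that boundary damping prevents the breakdown found by Lax \cite{Lax} for
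data that are small in $C^1$. General dissipativity conditions are given in
\cite{CBA}. They imply linear stability for all travel times and therefore do
not cover our system. The closest earlier work is that of Coron and Nguyen
\cite{CN}, who constructed quasilinear systems that are not exponentially
stable in $C^m$ although their linearization is. The idea that a nonlinearity
can separate characteristic paths, and so remove cancellations, is theirs. In
\cite[Remark 8.1]{X} their approach is used to amplify the total variation of
global smooth solutions of a linearly degenerate system. In these examples the
system is designed for the purpose. Here it is given, and we have to separate
the paths at the correct exponential scale and to follow the amplification
until characteristics cross. We are not aware of an earlier result on
breakdown, or on a regularity threshold, for these feedback laws.

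Section \ref{system} introduces the system. Section \ref{well} transforms it
to a transport equation and studies the characteristic polynomial. Stability
is proved in Section \ref{stable}, and the lower bound in Section \ref{break}.

\section{The System}\label{system}

Let $L>0$ and let $c\in C^\infty(\mathbb R)$ lie between two positive
constants. Only its values near zero will matter. Put $c_0=c(0)$, fix an
integer $d\ge1$ and let $\delta=2dL/c_0$. For a real feedback parameter $f$,
system $\bf S$ is
\begin{align}
&v_{tt}=c(v_x)^2\,v_{xx}, && t>0,\ 0<x<L,\\
&v(t,0)=0,\quad v_x(t,L)=\frac f{c_0}\,v_t(t-\delta,L), && t\ge0,\label{fb}\\
&v(0,x)=v_0(x),\quad v_t(0,x)=v_1(x), && 0\le x\le L,\\
&v_t(t,L)=g(t), && -\delta\le t\le0.
\end{align}
The system with constant delay in \cite{GT} has constant $c$, even $d$ and
$g=0$.

We call the data $X=(v_0,v_1,g)$ {\em admissible} if $g$ and the odd
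extensions of $v_0,v_1$ are of class $C^\infty$ and the compatibility
conditions of all orders hold at $(0,L)$. This means that the Taylor series of
$v_t(t,L)$ and $v_x(t,L)$ at $t=0$, computed from the equation, are those of
$g(t)$ and $fg(t-\delta)/c_0$. The conditions hold if $v_0',v_1$ vanish near
$L$ and $g$ vanishes near $-\delta$ and $0$.

We write $\|\cdot\|_s$ for the $C^s$ norm, which is the H\"older norm if $s$
is not an integer, and $[\,\cdot\,]_\theta$ for the H\"older seminorm with
exponent $\theta\in(0,1]$. Let
$$\|X\|_s=\|v_0'\|_s+\|v_1\|_s+\|g\|_s,\qquad
V_s(t)=\|v_x(t,\cdot)\|_s+\|v_t(t,\cdot)\|_s .$$

\section{Well-posedness of the system $\bf S$}\label{well}

On each time interval of length $\delta$, the boundary values in (\ref{fb})
are known from the past. Hence the classical theory of mixed problems
\cite{LY,LJ} applies step by step and gives the following facts.
\begin{itemize}
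\item Admissible data have a unique maximal $C^2$ solution, defined for
$0\le t<T^*$. It is of class $C^\infty$, and so is its odd extension in $x$.
\item If $T^*<\infty$, then $V_1$ is unbounded on $[0,T^*)$.
\item If $\|X\|_1$ is small, then $T^*>L/c_0$ and $V_1(t)\le C\|X\|_1$ for
$t\le L/c_0$.
\end{itemize}

\subsection{Transformation to a transport equation}

In all proofs we scale the variables so that $L=\frac12$ and $c_0=1$. Then
$\delta=d$. Extend $v$ as an odd function to $I=[-\frac12,\frac12]$, let
$Q_T=[0,T]\times I$ and define
$$G(p)=\int_0^pc(p')\,dp',\qquad u=\tfrac12\big(G(v_x)-v_t\big),\qquad
\check u(t,x)=u(t,-x).$$
Then $G(v_x)=u+\check u$ and $v_t=\check u-u$. Thus prescribing smooth odd
$v_0,v_1$ is the same as prescribing a smooth function $u_0=u(0,\cdot)$ on
$I$. Put
$$a(t)=u(t,-\tfrac12),\qquad b(t)=u(t,\tfrac12),\qquad y(t)=a(t)-b(t)$$
for $t\ge0$, and $y=g$ on $[-d,0]$. With $\mu=1/(c\circ G^{-1})$ and
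$F(y)=G(fy)$, system $\bf S$ becomes
\begin{equation}\label{tr}
u_x+\mu(u+\check u)\,u_t=0,\qquad a(t)+b(t)=F(y(t-d)).
\end{equation}
We have $\mu(p)=1-c'(0)p+O(p^2)$ and $F(y)=fy+O(y^2)$.

The function $u$ is constant on the characteristics $t=\Theta(x)$, where
$\Theta'=\mu(u+\check u)$. If a characteristic enters at $x=-\frac12$ at time
$\tau$, we denote its exit time at $x=\frac12$ by $\psi(\tau)$. For a
classical solution, $\psi$ is strictly increasing. If $\|u\|_1\le\epsilon$,
then $\psi(\tau)=\tau+1+O(\epsilon)$ and $\psi'=1+O(\epsilon)$.

\subsection{The characteristic polynomial}

For $\mu=1$ and $F(y)=fy$, system (\ref{tr}) reduces to the recursion
\begin{equation}\label{rec}
a(t)+a(t-1)-fa(t-d)+fa(t-d-1)=0
\end{equation}
with the characteristic polynomial
$$p_f(z)=z^{d+1}+z^d-fz+f$$
studied in \cite{GT}. Let $\rho$ be the largest modulus of its roots.
{\em Throughout the paper we assume that $\rho<1$}, that is, the linear string
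is exponentially stable. According to \cite[Remark 8]{ZFW} this means
$0<(-1)^{d+1}f<\tan\frac{\pi}{4d}$. We only need that $k=|f|$ lies in $(0,1)$,
which follows from $p_f(-1)=2f$ and $k\le\rho^{d+1}$. Define $\Lambda>1$ by
\begin{equation}\label{La}
\Lambda^{-1}+k\Lambda^{-d}+k\Lambda^{-d-1}=1 .
\end{equation}

We call a real root $\zeta$ of $p_f$ {\em separating} if $r=|\zeta|$ satisfies
$r+r^d<1$, or if $r+r^d=1$ and $\zeta$ is a multiple root.

\begin{lemma}\label{roots}
If $d$ is even, then $p_f$ has a separating root in $(0,1)$. In the following
two cases $-\rho$ is a separating root:
\begin{itemize}
\item[(A)] $d=2$ and $f=-\varphi^{-5}$, where $\varphi=(1+\sqrt5)/2$;
\item[(B)] $d=1$ and $1/6<f\le3-2\sqrt2$.
\end{itemize}
In case (A) we have $\rho=1/\varphi$, the least possible value for $d=2$.
\end{lemma}
{\bf Proof.}
Let $d$ be even. Since $p_f$ has odd degree and no root in $(-\infty,-1]$, we
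have $2f=p_f(-1)<0$. As $p_f(0)=f$ and $p_f(1)=2$, there is a root
$q\in(0,1)$. It satisfies $q^d=k(1-q)/(1+q)<1-q$.

In case (A), $p_f(z)=(z+\varphi^{-1})^2(z-\varphi^{-3})$ and
$\varphi^{-1}+\varphi^{-2}=1$. For larger $f$ we have $p_f(-1/\varphi)>0$, so
there is a root below $-1/\varphi$. For smaller $f$ there is a root above
$\varphi^{-3}$, so the other two have a sum below
$-1-\varphi^{-3}=-2/\varphi$.

In case (B) both roots are negative and
$\rho=\frac12(1-f+\sqrt{1-6f+f^2})<\frac12$. \hfill$\Box$

\medskip
The next lemma explains the name.

\begin{lemma}\label{cantor}
Let $\zeta$ be a separating root and $r=|\zeta|$. There are $C,\kappa>0$ such
that for every $N\ge1$ the recursion (\ref{rec}) has a real solution
$(\omega_j)_{j\in\mathbb Z}$ with $|\omega_j|\le C(1+|j|)r^j$ and the
following property. Put $\Omega_j=\omega_j+\dots+\omega_{j+d-1}$. Let $m\ge0$
and let ${\cal D},{\cal D}'\subset\{m,\dots,N-1\}$ be sets, in each of which
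distinct elements differ by at least $d$. If
$m\in{\cal D}\setminus{\cal D}'$, then
$$\Big|\sum_{j\in\cal D}\Omega_j-\sum_{j\in{\cal D}'}\Omega_j\Big|
\ge\frac{\kappa\,r^m}{N}.$$
\end{lemma}
{\bf Proof.}
Let $\ell_j=1$ if $r+r^d<1$, and $\ell_j=1-j/(2N)$ otherwise. Since
$1+\zeta+\dots+\zeta^{d-1}\ne0$, we obtain $\Omega_j=\ell_j\zeta^j$ from a
sequence $\omega_j=(c_1+c_2j)\zeta^j$ with $c_1,c_2$ bounded in $N$. In the
first case $c_2=0$, and in the second $\zeta$ is a multiple root. So $\omega$
solves (\ref{rec}).

Divide the difference of the sums by $\zeta^m$. The index $m$ contributes
$\ell_m$. If $\zeta>0$, the negative terms come from ${\cal D}'$. If
$\zeta<0$, they come from $j\in{\cal D}'$ with $j-m$ even and from
$j\in\cal D$ with $j-m$ odd. Summing geometric series, we see that the
quotient is at least $\ell_m-\ell_{m+1}\Sigma$, where $\Sigma$ equals
$$\frac r{1-r^d}\ \ (\zeta>0),\qquad
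\frac{r^2+r^{d+1}}{1-r^d}\ \ (\zeta<0,\ d\mbox{ even}),\qquad
\frac{r^2+r^d}{1-r^{d+1}}\ \ (\zeta<0,\ d\mbox{ odd}).$$
In each case $1-\Sigma$ is a positive multiple of $1-r-r^d$. Hence the lower
bound is $1-\Sigma>0$ if $r+r^d<1$, and $1/(2N)$ otherwise. \hfill$\Box$

\section{Exponential decay for data that are small in a strong norm}
\label{stable}

We combine decay in a weak norm with controlled growth in a strong norm. This
is a classical scheme for small solutions of quasilinear equations, see for
example \cite{KP}. What matters here is the precise rate of growth.

We use the following standard inequalities \cite[Appendix A]{H}, in which
$\Phi$ is smooth and $0\le s'\le s$:
\begin{gather}
\|pq\|_s\le C(\|p\|_0\|q\|_s+\|p\|_s\|q\|_0),\qquad
\|p\|_{s'}\le C\|p\|_0^{1-s'/s}\|p\|_s^{s'/s},\label{tame}\\
\|\Phi(p)-\Phi(0)\|_s\le C\|p\|_s\quad\mbox{if }\|p\|_0\le1.\label{comp}
\end{gather}
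On $Q_T$ the constants are independent of $T\ge\frac12$, as one sees by
covering $Q_T$ with translates of $Q_{1/2}$. In the next two lemmas we assume
\begin{equation}\label{small}
\tfrac12\le T<T^*,\qquad \|u\|_{C^1(Q_T)}+\|g\|_0\le\epsilon .
\end{equation}
The constants, and the required smallness of $\epsilon$, do not depend on $T$
or $X$.

\begin{lemma}\label{low}
Let $\rho<\rho_1<1$. Let $U$ be the solution along characteristics of
(\ref{tr}) with $\mu=1$, $F(y)=fy$ and the same data $u_0,g$. If $\epsilon$ is
small, then on $Q_T$
$$|u|\le C\rho_1^t\|X\|_0,\qquad |u-U|\le C\epsilon\rho_1^t\|X\|_0 .$$
\end{lemma}
{\bf Proof.}
Fix $\rho_0\in(\rho,\rho_1)$. The fundamental solution of (\ref{rec}) is
$O(\rho_0^n)$. In particular $|U|\le C\rho_1^t\|X\|_0$. Let
$M=\|g\|_0+\sup_{Q_T}\rho_1^{-t}|u|$. Let $e(t)=(u-U)(t,-\frac12)$ for $t\ge0$
and $e(t)=0$ for $t<0$. Since
$u_x+u_t=(1-\mu)u_t=O(\epsilon M\rho_1^t)$, we have
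$$(u-U)(t,x)=e(t-x-\tfrac12)+O(\epsilon M\rho_1^t).$$
By the boundary condition, $e$ solves (\ref{rec}) for $t\geq0$ with a
right-hand side $O(\epsilon M\rho_1^t)$. Convolution with the fundamental
solution gives $|u-U|\le C\epsilon M\rho_1^t$. Hence
$M\le C\|X\|_0+C\epsilon M$, which proves both estimates. \hfill$\Box$

\begin{lemma}\label{high}
Let $s>1$, $\Lambda_1>\Lambda$ and $\|X\|_s\le1$. If $\epsilon$ is small, then
$$\|u\|_{C^s(Q_T)}\le C\Lambda_1^T\|X\|_s.$$
\end{lemma}
{\bf Proof.}
Write $s=m+\theta$ with an integer $m\ge1$ and $0<\theta\le1$. Let $H_a(\tau)$
and $H_b(\tau)$ be the seminorms $[a^{(m)}]_\theta$ and $[b^{(m)}]_\theta$ on
$[0,\tau]$, and let them be zero for $\tau\le0$. For now let
$\frac12\le\tau\le T$ and take the norms of $u$ on $Q_\tau$.

By (\ref{tame}) and (\ref{comp}), $u_x+u_t=(1-\mu)u_t$ has $C^{s-1}$ norm at
most $C\epsilon\|u\|_s$. So every derivative of order $m$ equals
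$\pm\partial_t^mu$ up to a term of $C^\theta$ norm at most $C\epsilon\|u\|_s$.
Interpolating the lower derivatives and using Lemma \ref{low}, we get
\begin{equation}\label{top}
\|u\|_s\le C[\partial_t^mu]_\theta+C\|X\|_s .
\end{equation}
Next, again by (\ref{tame}) and (\ref{comp}),
$$(\partial_x+\mu\partial_t)\partial_t^mu={\cal R}
:=-\sum_{j=1}^m\binom mj\,\partial_t^{j-1}\mu_t\;\partial_t^{m-j}u_t,
\qquad\|{\cal R}\|_\theta\le C\epsilon\|u\|_s .$$
Thus $\partial_t^mu$ is its value at the foot of the characteristic, on $t=0$
or $x=-\frac12$, plus the integral of $\cal R$ along the characteristic. The
characteristic and its foot depend on the point with a uniform Lipschitz
constant, so the integral has seminorm at most $C\epsilon\|u\|_s$. On $t=0$
the equation gives $\|\partial_t^mu(0,\cdot)\|_\theta\le C\|X\|_s$. With
(\ref{top}) we obtain
\begin{equation}\label{int}
\|u\|_s\le CH_a(\tau)+C\|X\|_s .
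\end{equation}
Apply the same representation at $x=\frac12$, separately before and after the
time $\psi(0)$. Since $\psi'=1+O(\epsilon)$, it yields
\begin{equation}\label{Hb}
H_b(\tau)\le H_a(\tau-1+C\epsilon)+C\epsilon H_a(\tau)+C\|X\|_s .
\end{equation}
We have $\|F(y)-fy\|_s\le C\epsilon\|y\|_s$. Hence the boundary condition and
(\ref{int}) give
\begin{equation}\label{Ha}
H_a(\tau)\le H_b(\tau)+kH_a(\tau-d)+kH_b(\tau-d)
+C\epsilon H_a(\tau)+C\|X\|_s .
\end{equation}
For $\tau=\frac12$ these inequalities imply $H_a+H_b\le C\|X\|_s$. By
monotonicity they therefore hold for all $\tau\le T$, with a larger constant
in front of $\|X\|_s$. Insert (\ref{Hb}) in (\ref{Ha}) and let
$H=\sup_{0\le\tau\le T}\Lambda_1^{-\tau}H_a(\tau)$. Then
$$H\le\Big[\Lambda_1^{C\epsilon}\big(\Lambda_1^{-1}+k\Lambda_1^{-d}
+k\Lambda_1^{-d-1}\big)+C\epsilon\Big]H+C\|X\|_s .$$
By (\ref{La}) the bracket is less than one for small $\epsilon$. Now use
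(\ref{int}). \hfill$\Box$

\begin{theorem}\label{thm1}
Assume that $\rho<1$ and let
$$s>s_+:=1+\frac{\ln\Lambda}{\ln(1/\rho)}.$$
There are $\epsilon_0,\lambda,C>0$ such that all admissible data with
$\|X\|_s\le\epsilon_0$ have $T^*=\infty$ and
$$V_1(t)\le Ce^{-\lambda t}\|X\|_s\quad\mbox{for all }t\ge0.$$
\end{theorem}
{\bf Proof.}
Choose $\rho_1\in(\rho,1)$ and $\Lambda_1>\Lambda$ with
$\rho_1^{s-1}\Lambda_1<1$, and fix $\epsilon$ as in the two lemmas. For small
$\epsilon_0$, (\ref{small}) holds with $T=\frac12$. As long as it holds,
interpolation gives
$$\|u\|_{C^1([\tau-1/2,\tau]\times I)}
\le C(\rho_1^{s-1}\Lambda_1)^{\tau/s}\|X\|_s,\qquad \tfrac12\le\tau\le T.$$
For small $\epsilon_0$ this implies (\ref{small}) with $\epsilon/2$. By
continuity the estimate holds for all $T<T^*$, and hence $T^*=\infty$.
\hfill$\Box$

\section{Breakdown of classical solutions of system $\bf S$}\label{break}

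\begin{theorem}\label{thm2}
Assume that $c'(0)\ne0$ and $\rho<1$. Let $\zeta$ be a separating root of
$p_f$ (for even $d$ there always is one), and let
$$s_-:=1+\frac{\ln\Lambda}{\ln(\rho/\zeta^2)}>1.$$
\begin{enumerate}
\item For $1\le s<s_-$ there are admissible data $X_N$ with $\|X_N\|_s\to0$
and $T^*<\infty$. Their solutions satisfy $\sup_{t<T^*}V_0(t)\to0$ as
$N\to\infty$, but each has unbounded second derivatives.
\item For $s\ge1$ and $0\le\sigma<s_--1$ there are admissible data $X_N$ with
$\|X_N\|_{s+\sigma}\to0$ and $\sup_{t<T^*}V_s(t)\to\infty$.
\end{enumerate}
\end{theorem}

If $|\zeta|=\rho$, then $s_-=s_+$. So Lemma \ref{roots} and Theorems
\ref{thm1} and \ref{thm2} give the following result.

\begin{theorem}\label{thm3}
Let $c'(0)\ne0$. Assume that either
\begin{itemize}
\item[(A)] $\delta=4L/c_0$ and $f=-\varphi^{-5}=(11-5\sqrt5)/2$, or
\item[(B)] $\delta=2L/c_0$ and $1/6<f\le3-2\sqrt2$.
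\end{itemize}
For $s>s_+$, all admissible data that are sufficiently small in $C^s$ have
global, exponentially decaying solutions. For $1\le s<s_+$, there are
admissible data, arbitrarily small in $C^s$, with $T^*<\infty$.
\end{theorem}

\begin{remark}
In case (A) we have $\Lambda=1.147\ldots$ and
$s_+=1+\ln\Lambda/\ln\varphi=1.285\ldots$ The threshold does not depend on the
size or sign of $c'(0)$.
\end{remark}

The rest of this section proves Theorem \ref{thm2}. A boundary value near time
$N$ is influenced by the data along many paths made of round trips and delays.
In the linear string many of these paths start at the same point, and their
contributions largely cancel. We first construct a smooth solution for which
all the starting points are different. At these points we then insert short
ramps whose slopes add up.

Multiplying $v$ by a constant, we may assume that $c'(0)=1$. Let $r=|\zeta|$
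and fix $\rho_1\in(\rho,1)$. For a large integer $N$ put
\begin{equation}\label{par}
\eta=N^{-2}(r/\rho_1)^N,\qquad h=N^{-2}\eta\,r^N=N^{-4}(r^2/\rho_1)^N .
\end{equation}
Both $\eta$ and $h/\eta$ are exponentially small. All constants below are
independent of $N$, and all statements are for sufficiently large $N$.

\subsection{A solution that separates the paths}

Choose an even function $\chi\in C_c^\infty(-\frac14,\frac14)$ with
$\chi(0)=1$ and $\int\chi=0$. With $\omega_j$ from Lemma \ref{cantor}, the
function
$$A(t)=\sum_j\omega_j\,\chi(t-j-\tfrac12)$$
solves (\ref{rec}), and $|A|+|A'|\le C\rho_1^t$ for $t\ge-d-1$. Define data
$\bar X$ by
$$\bar u_0(x)=\eta A(-x-\tfrac12),\qquad
\bar g(t)=\eta\big(A(t)-A(t-1)\big).$$
Both functions vanish near the ends of their intervals. So $\bar X$ is
admissible, and $\|\bar X\|_s\le C_s\eta$ for every $s$. By Theorem \ref{thm1}
and Lemma \ref{low}, the solution $\bar u$ is global and
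\begin{equation}\label{bar}
\|\bar u\|_1\le C\eta,\qquad
\bar u(t,x)=\eta A(t-x-\tfrac12)+O(\eta^2\rho_1^t).
\end{equation}
Its exit time satisfies $\bar\psi(\tau)=\tau+1+O(\eta\rho_1^\tau)$ and
$\bar\psi'=1+O(\eta)$.

Let $j\ge0$ be an integer and $\tau=j+\frac12+O(\eta)$. On the characteristic
that enters at time $\tau$ we have $t=j+1+x+O(\eta)$, and hence
$$\bar u(t,x)+\bar u(t,-x)
=\eta\omega_j+\eta A(j+\tfrac12+2x)+O(\eta^2\rho_1^j).$$
The second term has integral zero over $I$, because $\chi$ is even with
integral zero. Therefore
\begin{equation}\label{travel}
\bar\psi(\tau)=\tau+1-\eta\omega_j+O(\eta^2\rho_1^j).
\end{equation}

We describe the paths by a finite tree. Its nodes $\nu$ are words in the
letters $R$ (round trip) and $D$ (delay). Each node has a level $n(\nu)$ and a
time $t_\nu$. The root $\emptyset$ has level $N$ and time $N+\frac12$.
\begin{itemize}
\item If $n(\nu)\ge1$, there is a child $\nu R$ with level $n(\nu)-1$ and time
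$\bar\psi^{-1}(t_\nu)$.
\item If $n(\nu)\ge0$, there is a child $\nu D$ with level $n(\nu)-d$ and time
$t_\nu-d$.
\end{itemize}
The leaves are the nodes of negative level. Since $\sum_j\rho_1^j<\infty$, we
have $t_\nu=n(\nu)+\frac12+O(\eta)$ for all nodes.

\begin{lemma}\label{sep}
The times of distinct leaves differ by at least $5h$.
\end{lemma}
{\bf Proof.}
This is clear for leaves of different levels. Every leaf ends in $D$, so it
suffices to separate two distinct nodes of the same nonnegative level. Remove
the longest common final segment of the two words. This leaves nodes
$\nu,\nu'$ of the same level $m\ge0$ with different last letters. Say that
$\nu$ ends in $D$.

Let $\cal D$ be the set of levels reached by the $D$-steps of $\nu$. By
(\ref{travel}),
$$t_\nu=m+\tfrac12+\eta\sum_{j=m}^{N-1}\omega_j
-\eta\sum_{j\in\cal D}\Omega_j+O(\eta^2\rho_1^m).$$
The same formula holds for $\nu'$ with a set ${\cal D}'$, and
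$m\in{\cal D}\setminus{\cal D}'$. By (\ref{par}) we have
$\eta\rho_1^m\le N^{-2}r^m$. So Lemma \ref{cantor} gives
$|t_\nu-t_{\nu'}|\ge\kappa\eta r^m/(2N)$.

The common final segment applies the same maps to both times. These are
translations and at most $N$ maps with derivative $1+O(\eta)$. The final
distance is thus at least $\kappa\eta r^N/(4N)\ge5h$. \hfill$\Box$

\subsection{The choice of the slopes}

In the next lemma, $\alpha_\nu$, $\beta_\nu$ and $\gamma_\nu$ are the slopes
that the perturbations of $a$, $b$ and $y$ are to have near $t_\nu$. Relation
(\ref{s2}) describes the steepening of a ramp during one round trip. Put
$w_0=(\Lambda-1)/2$.

\begin{lemma}\label{slopes}
There are constants $w_1>1$ and $C$ with the following property. For
$w\in(0,w_0]\cup\{w_1\}$ there are numbers $\gamma_\nu$ for all nodes, and
$\alpha_\nu,\beta_\nu$ for the nodes of nonnegative level, such that
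$\alpha_\emptyset=w$ and
\begin{align}
&\gamma_\nu=\alpha_\nu-\beta_\nu,\quad
\alpha_\nu+\beta_\nu=f\gamma_{\nu D} &&\mbox{if }n(\nu)\ge0,\label{s1}\\
&\beta_\nu>-1,\quad\alpha_{\nu R}=\frac{\beta_\nu}{1+\beta_\nu}
&&\mbox{if }n(\nu)\ge1,\label{s2}\\
&\beta_\nu=0&&\mbox{if }n(\nu)=0.\label{s3}
\end{align}
The numbers attached to $\nu$ have modulus at most $Cw\Lambda^{n(\nu)-N}$.
\end{lemma}
{\bf Proof.}
We work from the root to the leaves. At the root and at nodes ending in $R$,
the number $\alpha_\nu$ is already prescribed, and we put
$m_\nu=|\alpha_\nu|$. At nodes ending in $D$, the number $\gamma_\nu$ is
prescribed, and we put $m_\nu=|\gamma_\nu|\Lambda/(\Lambda+1)$. At each node
of positive level we may choose $\beta_\nu>-1$ freely.

Suppose that $m_\nu\le w_0$. At $\nu$ and its descendants of positive level we
use the rule $\beta=-\alpha/\Lambda$. Then $|\alpha_\nu|=m_\nu$, and by
(\ref{La})
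$$m_{\nu D}=\frac{\Lambda-1}{k(\Lambda+1)}\,m_\nu=\Lambda^{-d}m_\nu,\qquad
m_{\nu R}\le\frac{\Lambda^{-1}m_\nu}{1-m_\nu/\Lambda}
\le\frac{2m_\nu}{\Lambda+1}.$$
So $m$ decreases geometrically along each branch, and $\beta>-1$ throughout.
The product of the factors $(1-m/\Lambda)^{-1}$ along a branch is therefore
bounded. Hence $m_{\nu'}\le Cm_\nu\Lambda^{n(\nu')-n(\nu)}$ for all
descendants $\nu'$. Condition (\ref{s3}) affects only the last step of a
branch and costs a constant factor. This settles the case $w\le w_0$.

Now fix an integer $M\ge1$ such that $\vartheta=1/(2M-1)$ satisfies
$2\vartheta\le kw_0$, and let $w_1=1+\vartheta$. For $j=0,\dots,M-1$ choose
$$\beta_{R^{2j}}=-1+(2j+1)\vartheta\in(-1,0],\qquad
\beta_{R^{2j+1}}=-\alpha_{R^{2j+1}}\ge0 .$$
Two applications of (\ref{s2}) give $\alpha_{R^{2j+2}}=-\beta_{R^{2j}}$. So
$\alpha_{R^{2j}}=1-(2j-1)\vartheta$ for $0\le j\le M$, and in particular
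$\alpha_{R^{2M}}=0$. At the nodes $R^i$ with $i<2M$, the sum $\alpha+\beta$ is
$2\vartheta$ or $0$, so their $D$-children have $m\le w_0$. The first rule now
applies to all remaining nodes. Since $M$ is independent of $N$, the bound
follows. \hfill$\Box$

\medskip
Choose $\chi_1\in C_c^\infty(-2,2)$ with $\chi_1(\xi)=\xi$ for $|\xi|\le1$.
Define admissible data $X$ by
\begin{equation}\label{data}
u_0=\bar u_0,\qquad g(t)=\bar g(t)+\sum_{\nu\ {\rm leaf}}
\gamma_\nu\,h\,\chi_1\Big(\frac{t-t_\nu}h\Big).
\end{equation}
By Lemma \ref{sep} the summands have disjoint supports. With
$K=wh\Lambda^{-N}$ we thus have
\begin{equation}\label{norm}
\|g-\bar g\|_s\le C_sKh^{-s},\qquad s\ge0 .
\end{equation}
From now on the constants are also independent of $w$.

\subsection{Propagation of the perturbation}

Let $u$ be the solution for $X$. Put $z=u-\bar u$, $z_a=a-\bar a$,
$z_b=b-\bar b$ and $z_y=y-\bar y$. No bound for the derivatives of $u$ is used
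in this subsection.

\begin{lemma}\label{diff}
There are constants $C,C_1$ such that for $t\le N+2$, $t<T^*$,
\begin{align}
|z(t,x)|&\le CK\Lambda^t,\label{d1}\\
|z(t,x)|&\le CN\eta K\Lambda^t
\quad\mbox{if }{\rm dist}(t-x,\mathbb Z)\ge C_1N\eta,\label{d2}\\
z(t,x)&=z_a(\tau)+O(\eta K\Lambda^t),\label{d3}\\
z_a(t)+z_b(t)&=fz_y(t-d)+O(\eta K\Lambda^t).\label{d4}
\end{align}
Here $\tau$ is the entry time of the characteristic of $u$ through $(t,x)$.
The term $z_a(\tau)$ is absent if this characteristic starts on $t=0$.
\end{lemma}
{\bf Proof.}
Let $T\le N+2$, $T<T^*$, and assume for the moment that $|z|\le\eta$ on $Q_T$.
Then $|\tau-(t-x-\frac12)|\le C_0\eta$. Put
$Z=K+\sup_{Q_T}\Lambda^{-t}|z|$. Writing $\mu$ and $\bar\mu$ for the
coefficients in (\ref{tr}) of the two solutions, we have by (\ref{bar})
\begin{equation}\label{zeq}
z_x+\mu z_t=(\bar\mu-\mu)\bar u_t=O(\eta Z\Lambda^t).
\end{equation}
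Also $F'=f+O(\eta)$ between $y$ and $\bar y$. This gives (\ref{d3}) and
(\ref{d4}) with $Z$ in place of $K$.

Extend $z_a$ by zero to negative times. Fix $t\in[0,T]$ and define for $j\ge0$
$$J_j=\{t'\le T:|t'-(t-j)|\le C_0j\eta\},\qquad
S_j=\Lambda^{j-t}\sup_{J_j}|z_a| .$$
Then $S_j=0$ for $j>t+1$. For $j\le t+1$, the two relations just proved give
$$S_j\le\Lambda^{-1}S_{j+1}+k\Lambda^{-d}S_{j+d}+k\Lambda^{-d-1}S_{j+d+1}
+C\eta Z+B_j,$$
where $B_j$ is $k\Lambda^{j-t}$ times the supremum of $|g-\bar g|$ on
$J_{j+d}\cap[-d,0]$. By (\ref{La}), the first three terms add up to at most
$\max_{i>j}S_i$. Hence
$$\Lambda^{-t}|z_a(t)|=S_0\le CN\eta Z+\sum_{j\le t+1}B_j .$$
At most $d+3$ of the $B_j$ are nonzero, and each is $O(K)$. The support of
$g-\bar g$ lies within $O(\eta)$ of $\mathbb Z+\frac12$, so all $B_j$ vanish
unless $t$ lies within $O(N\eta)$ of this set.

Together with (\ref{d3}) this gives $Z\le CK+CN\eta Z$, so $Z\le CK$, and all
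four assertions follow on $Q_T$. In particular $|z|\le Ch\le\eta/2$. Since
$z=0$ at $t=0$, continuity in $T$ removes the provisional assumption.
\hfill$\Box$

\begin{lemma}\label{exit}
If $T^*>N+2$, then for $0\le\tau\le N+\frac34$
$$\psi(\tau)=\bar\psi(\tau)-z_a(\tau)+O(N\eta h).$$
\end{lemma}
{\bf Proof.}
Let $\Theta,\bar\Theta$ be the characteristics of $u,\bar u$ that enter at
time $\tau$. We have $z=O(h)$ and $\|\bar u\|_1=O(\eta)$, and
$\mu'=-1+O(\eta)$ on the relevant range. Therefore
$$(\Theta-\bar\Theta)'(x)=-z(\Theta(x),x)-z(\Theta(x),-x)
+O\big(\eta h+\eta|\Theta-\bar\Theta|\big).$$
Gronwall's inequality gives $\Theta-\bar\Theta=O(h)$. By (\ref{d3}) the first
term on the right is $-z_a(\tau)+O(\eta h)$. The derivative of $\Theta(x)+x$
lies in $[1,3]$. So by (\ref{d2}) the second term is $O(N\eta h)$ outside a
set of measure $O(N\eta)$, on which it is $O(h)$. Now integrate over $I$.
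\hfill$\Box$

\begin{lemma}\label{profile}
There is $\kappa_1>0$ such that, if $T^*>N+2$,
$$|z_a(t_\emptyset+\xi)-w\xi|\le CN^2\eta\,wh
\quad\mbox{for }|\xi|\le\kappa_1h.$$
\end{lemma}
{\bf Proof.}
Choose $\epsilon_n=C\Lambda^{n-N}$ such that $|\beta_\nu|\le\epsilon_n$ on
level $n$. For $0\le n\le N$ put
$$P_n=\prod_{j=1}^n(1+\epsilon_j),\qquad
h_n=\frac h{P_n}\Big(1-\frac n{2N}\Big).$$
The products are bounded, so $h_N\ge\kappa_1h$. Let $e_n^a$ and $e_n^b$ be the
suprema of
$$|z_a(t_\nu+\xi)-\alpha_\nu\xi|\quad\mbox{and}\quad
|z_b(t_\nu+\xi)-\beta_\nu\xi|$$
over the nodes of level $n$ and $|\xi|\le h_n$. Put $e_n^a=e_n^b=0$ for $n<0$.
With $E=C_2N\eta K$ and a suitable constant $C_2$, we prove by induction on
$n$ that
\begin{equation}\label{ind}
e_n^b\le(1+\epsilon_n)e_{n-1}^a+E\Lambda^n,\qquad
e_n^a\le3(n+1)P_nE\Lambda^n .
\end{equation}

For $n=0$ the characteristics in question start on $t=0$, so the first
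inequality follows from (\ref{d3}). Let $\nu$ have level $n\ge1$, and let
$\tau=t_{\nu R}+\xi$ with $|\xi|\le h_{n-1}$. Write
$z_a(\tau)=\alpha_{\nu R}\xi+\Delta$, where $|\Delta|\le e_{n-1}^a$. We have
$\bar\psi(\tau)=t_\nu+\xi+O(\eta h)$. Thus Lemma \ref{exit} and (\ref{s2})
give
\begin{equation}\label{xi}
\xi':=\psi(\tau)-t_\nu=\frac\xi{1+\beta_\nu}-\Delta+O(N\eta h).
\end{equation}
By induction $\Delta=O(N^2\eta h)$, whereas
$$\frac{h_{n-1}}{1+\beta_\nu}\ge h_n+\frac h{2NP_n}.$$
Since $N^3\eta\to0$, the intermediate value theorem shows that $\xi'$ takes
every value in $[-h_n,h_n]$. Multiply (\ref{xi}) by $\beta_\nu$ and use
(\ref{d3}) and $|\beta_\nu|h\le CK\Lambda^n$. The result is
$$z_b(t_\nu+\xi')-\beta_\nu\xi'=(1+\beta_\nu)\Delta+O(N\eta K\Lambda^n).$$
The implied constant does not depend on $C_2$, so the first inequality in
(\ref{ind}) follows.

At a leaf we have $z_y(t_\nu+\xi)=\gamma_\nu\xi$ for $|\xi|\le h$. Since $h_n$
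decreases with $n$, (\ref{d4}) and (\ref{s1}) give
\begin{align*}
e_n^a&\le e_n^b+k(e_{n-d}^a+e_{n-d}^b)+E\Lambda^n\\
&\le(1+\epsilon_n)\big(e_{n-1}^a+ke_{n-d}^a+ke_{n-d-1}^a\big)+3E\Lambda^n .
\end{align*}
By induction and (\ref{La}), this is at most
$3nP_nE\Lambda^n+3E\Lambda^n$. So (\ref{ind}) holds, and the case $n=N$ is the
assertion. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm2}}

In part 1 put $\sigma=s-1$. In both parts $0\le\sigma<s_--1$, so we can choose
$\rho_1\in(\rho,1)$ with $(\rho_1/r^2)^\sigma<\Lambda$. By (\ref{par}),
\begin{equation}\label{lim}
N\Lambda^{-N}h^{-\sigma}\to0\qquad(N\to\infty).
\end{equation}

{\em Part 1.} Let $X_N$ be the data (\ref{data}) with $w=w_1$. By (\ref{norm})
and (\ref{lim}),
$$\|X_N\|_s\le C\eta+C\Lambda^{-N}h^{-\sigma}\to0.$$
Suppose that $T^*>N+2$. Then Lemmas \ref{exit} and \ref{profile} give
$$\psi(t_\emptyset+\kappa_1h)-\psi(t_\emptyset)
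=(1-w_1)\kappa_1h+O(N^2\eta h)<0 .$$
This is impossible, since $\psi$ is increasing. Hence $T^*\le N+2$. By
(\ref{bar}) and (\ref{d1}) we have $V_0\le C\eta$ on $[0,T^*)$. As $V_1$ is
unbounded there, so are the second derivatives of $v$.

{\em Part 2.} The case $s=1$ is contained in part 1. For $s>1$ take
$w=Nh^{s-1}$, which is at most $w_0$ for large $N$. By (\ref{norm}) and
(\ref{lim}), both $X$ and $\bar X$ tend to zero in $C^{s+\sigma}$. If
$T^*\le N+2$ for $X$, then $V_s$ is unbounded and we take $X_N=X$.

Otherwise, Lemma \ref{profile} and the mean value theorem give a time $t_1$
near $t_\emptyset$ with $z_a'(t_1)\ge w/2$. By (\ref{zeq}) we get
$|z_x(t_1,-\frac12)|\ge w/4$, while $\|z(t_1,\cdot)\|_0\le Cwh$ by (\ref{d1}).
The interpolation inequality in (\ref{tame}) yields
$$\|z(t_1,\cdot)\|_s\ge wh^{1-s}/C=N/C.$$
So one of $u(t_1,\cdot)$ and $\bar u(t_1,\cdot)$ has $C^s$ norm at least
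$N/(2C)$. By (\ref{comp}) this norm is bounded by a constant times the
corresponding $V_s(t_1)$. Let $X_N$ be the data of that solution.
\hfill$\Box$

\section{Conclusion}

The feedback laws of \cite{GT} with constant delay also damp small vibrations
of a quasilinear string, provided that smallness is measured in $C^s$ with
$s>s_+$. If $c'(0)\neq0$, this cannot be improved to smallness in $C^1$, or in
$C^s$ with $s<s_-$, for any linearly stabilizing parameter. Nor can it be
improved to Lyapunov stability in a single norm $C^s$ with $s\ge1$.

In the cases of Theorem \ref{thm3} the threshold is exactly $s_+$. We have not
determined its exact value for the other parameters, or the behaviour at
$s=s_+$. We also leave open whether small data can lead to breakdown under the
additional restriction $g=0$.

\end{document}
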